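\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\bU}{\mathbf U}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fisher}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sa}{\mathsf a}
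\newcommand{\se}{\mathsf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\avg}{\frac2h\int_{h/2}^h}

\begin{document}
\title{Second-Order Error Bounds for Score--Hamiltonian Policy Iteration:
Projected Flows with Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For entropy-regularized control of the drift and diffusion, Feng and Wang bound the loss of a learned policy by its score loss plus the first power of the critic's residual. We strengthen this in two directions. First, we prove a bound along the whole coupled actor--critic flow, in which the residuals are replaced by the parts of them that the parametric families fail to follow. The averaged loss falls exponentially fast to a level set by these projection defects. Strong concavity of the Hamiltonian in the control is the only structural hypothesis, and the bound of Feng and Wang is the case of a flow at rest. Second, for Lipschitz coefficients the critic's error enters quadratically, although the policy depends on the critic's Hessian and no derivative of the residual is controlled. With Lipschitz constants measured in the Frobenius norm, the constant grows only logarithmically with the state dimension. For a fixed actor and critic we also give a version in terms of mean-square residuals at the states the actor visits. Examples show that the exponent two and the constant of the actor term are optimal, and that the growth in the dimension is optimal up to the logarithm.
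\end{abstract}
\noindent\textbf{Keywords.} Relaxed control; Controlled diffusion; Actor--critic flow; Error estimate; Optimal transport; Occupation measure.

\section{Introduction}
Entropy regularization turns the maximization step of stochastic control into the computation of a Gibbs law \citep{wzz}, and the resulting policy iteration converges when its steps are exact \citep{twz,mwz}. In high dimension neither step is exact, and one needs to know what the errors cost. For an action-independent diffusion, \citet{kim} bound the $L^2$ value error under large discounting. In finite horizon, again with an action-independent diffusion, \citet{jiao} bound the excess cost by uniform evaluation residuals and Kullback--Leibler errors. In discrete time, \citet{dw} showed that stability of occupation measures makes the loss quadratic in the Bellman error. \citet{bhx} obtain a quadratic loss for Euler models with constant covariance from bounds on derivatives of the residual. In these diffusion models the policy depends on the critic through its gradient. A controlled diffusion brings in the Hessian, which a uniformly small residual does not control uniformly.

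Other schemes move the policy continuously. Examples are the actor--critic flow of \citet{zl} and the Wasserstein policy gradient of \citet{zgl} for Markov decision processes. \citet{fw25} couple Langevin dynamics for the control with an evolution of the value, and prove exponential convergence under a monotonicity condition; see also \citet{fsw}. \citet{fw26} project both dynamics onto parametric families. Their error estimate, Proposition~6 of that paper, states that
\begin{equation}\label{eq:FW}
V(x)-J(x,\pi)\le\frac2\beta\|\cE\|_\infty+\frac1{2\beta\mu}\|\cA\|_\infty
\end{equation}
when the Hamiltonian is $\mu$-strongly concave in the control. Here $\cE$ is the policy-evaluation residual of the critic and $\cA$ is the mean-square score residual of the actor. This estimate does not say whether the projected flow makes the residuals small. It is also of second order in the actor's error but only of first order in the critic's.

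We address both points. Suppose that the flow misses the Langevin velocity by at most $\varepsilon_a$, and the value velocity by a function of oscillation at most $\varepsilon_c$. Theorem~\ref{thm:flow} bounds an exponentially weighted average, up to iteration time $T$, of the loss of the policies generated by the flow by
\[
\frac{(\varepsilon_a+\Theta\,\varepsilon_c)^2}{2\beta(\mu-r)}+O(e^{-rT}),\qquad 0<r<\min(\beta,\mu).
\]
The constant $\Theta^2$ depends on ellipticity and Lipschitz constants and on $\ln d$. No large discount, separation of time scales or smallness of the control in the diffusion is required. Without Lipschitz assumptions the theorem holds with a term linear in $\varepsilon_c$, and this form contains \eqref{eq:FW}. For a fixed pair, Theorem~\ref{thm:static} gives
\[
V(x)-J(x,\pi)\le\frac{\big(\|\cA\|_\infty^{1/2}+\Theta\osc\cE\big)^2}{2\beta\mu},
\]
together with a version under the actor's own occupation measure.

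The proofs rest on one quantity: the squared Wasserstein distance between the optimal policy and the past actors, averaged along the optimal trajectory with the iteration time running backwards. The loss is bounded by the rate of decrease of this quantity, with a negative multiple of the quantity to spare. The spare term absorbs the actor's defect. It also absorbs the critic's defect, because that defect acts only through the difference of two state laws, and this difference is controlled by the same quantity. The use of a distance to the optimal policy along optimal trajectories is borrowed from the analysis of natural policy gradients \citep{aklm}, and the passage from stability to a quadratic loss follows the idea of \citet{dw}. Here the stability has to be proved for processes with different volatilities, whose path laws are typically mutually singular.

Section~\ref{sec:setting} describes the problem and the flows. Section~\ref{sec:stability} proves the stability estimate, and Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:examples} treats exact projections and sharpness.

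\section{The control problem and the actor--critic iteration}\label{sec:setting}
The filtration is the augmented filtration of a $d$-dimensional Brownian motion $W$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $A:B=\tr(A^\top B)$ and $\osc g=\sup g-\inf g$. The quadratic Wasserstein distance is $\cW$, and $\Fisher(p\|q)=\int|\nabla\ln(p/q)|^2dp$. With $\TV(p,q)=\frac12\int|p-q|$ and $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$, we have $\TV^2\le\Hel^2\le\KL$. The functionals $\TV$, $\Hel^2$ and $\KL$ are jointly convex and weakly lower semicontinuous. The letters $C,c$ denote positive \emph{absolute} constants that may change between occurrences.

\subsection{Relaxed controls and residuals}
Let $\beta,\lambda>0$, and let $b,\sigma,f$ be Borel functions on $\R^d\times\R^n$ that are $C^2$ in the control $u$. For a density $\nu$ on $\R^n$ put
\[
\bar b(y,\nu)=\int b(y,u)\,d\nu,\quad
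\bar\sigma(y,\nu)=\Big(\int\sigma\sigma^\top(y,u)\,d\nu\Big)^{1/2},\quad
r_\nu(y)=\int\big(f(y,u)-\lambda\ln\nu(u)\big)d\nu,
\]
and $\cL^\nu=\bar b\cdot\nabla+\frac12\bar\sigma^2:\nabla^2$. A policy is a measurable family of densities $\nu_t(y,\cdot)$ for which these integrals are finite. It is admissible if
\[
dX_t=\bar b(X_t,\nu_t)dt+\bar\sigma(X_t,\nu_t)dW_t,\qquad X_0=x,
\]
has a unique strong solution, $\E\int_0^T(|\bar b|^2+|\bar\sigma|^2)dt<\infty$ for all $T$, and the payoff $J(x,\nu)=\E\int_0^\infty e^{-\beta t}r_{\nu_t}(X_t)dt$ converges absolutely. The value $V(x)$ is the supremum of these payoffs.

We fix $x$ and, as in the proof of \eqref{eq:FW}, a stationary optimal policy $\pi^*$ with state process $X^*$. Except in Theorem~\ref{thm:static}(iii), optimality serves only to write $V(x)$ for $J(x,\pi^*)$. The upper bounds therefore hold against any stationary admissible competitor that meets the same assumptions.

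For a critic $v\in C^2(\R^d)$ let
\[
\bH_v(y,u)=f+b\cdot\nabla v+\tfrac12\sigma\sigma^\top:\nabla^2v,\qquad
\Gamma[v](y,u)\propto e^{\bH_v(y,u)/\lambda}.
\]
The normalizing integral is assumed finite. An actor is a stationary policy $\pi$ with positive $C^1$ densities. The Langevin velocity and the residuals of the pair $(v,\pi)$, assumed finite, are
\[
\bV=\nabla_u\bH_v-\lambda\nabla_u\ln\pi,\qquad
\cA=\int|\bV|^2d\pi=\lambda^2\Fisher(\pi\|\Gamma[v]),\qquad
\cE=r_\pi+\cL^\pi v-\beta v .
\]
The sum $r_\nu+\cL^\nu v+\lambda\KL(\nu\|\Gamma[v])$ equals $\lambda\ln\int e^{\bH_v/\lambda}du$ for every $\nu$. Hence
\begin{equation}\label{eq:gibbs}
r_\nu+\cL^\nu v-\beta v=\cE+\lambda\KL(\pi\|\Gamma[v])-\lambda\KL(\nu\|\Gamma[v]).
\end{equation}

\subsection{Actor--critic paths and their defects}
\begin{definition}\label{def:path}
An actor--critic path is a jointly measurable family of pairs $(v_\tau,\pi_\tau)_{\tau\ge0}$ with $v\in C^{1,2}([0,\infty)\times\R^d)$ and the following property. For each $y$, the curve $\tau\mapsto\pi_\tau(y,\cdot)$ is weakly continuous and solves $\partial_\tau\pi_\tau+\nabla_u\cdot(\pi_\tau\bU_\tau)=0$, where $\bU$ is measurable and $\int|\bU_\tau|^2d\pi_\tau$ is locally integrable in $\tau$. The defects of the path are
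\[
\sa_\tau(y)=\int|\bU_\tau-\bV_\tau|^2d\pi_\tau(y,\cdot),\qquad
\se_\tau=\cE_\tau-\partial_\tau v_\tau .
\]
For $\tau<0$ we set $(v_\tau,\pi_\tau)=(v_0,\pi_0)$ and $\bU_\tau=0$, so that $\sa_\tau=\cA_0$ and $\se_\tau=\cE_0$. The policy generated at time $\tau$ is $\pi^\tau_t=\pi_{\tau-t}$, and its state process is $X^\tau$.
\end{definition}

The policy $\pi^\tau$ is that of \citet[Definition~3.1]{fw25}. Three kinds of path are of interest.
\begin{itemize}
\item In the pointwise Langevin iteration, both defects vanish for $\tau\ge0$.
\item In the projected flow of \citet{fw26}, the actor is the law of a sampler $T_\phi(y,\xi)$ and $\bU=\E[\partial_\phi T_\phi\,\dot\phi\mid T_\phi=u]$. Thus
\[
\sa\le\E|\partial_\phi T_\phi\,\dot\phi-\bV(y,T_\phi)|^2,\qquad \se=\cE-\nabla_\theta v_\theta\cdot\dot\theta .
\]
These are the errors left by the two least-squares problems that define $\dot\phi$ and $\dot\theta$. The formulas also apply to damped projections.
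\item On a path at rest, $\pi^\tau=\pi$, $\sa=\cA$ and $\se=\cE$.
\end{itemize}

The next assumption is the version, for a moving critic, of the verification conditions (a)--(c) under which \eqref{eq:FW} is proved.

\begin{assumption}\label{ass:ver}
For every $\tau\ge0$ the policy $\pi^\tau$ is admissible, and for $X=X^*$ and $X=X^\tau$:
\begin{enumerate}
\item[(a)] $e^{-\beta t}\E v_0(X_t)\to0$ as $t\to\infty$;
\item[(b)] the stochastic integral in It\^o's formula for $e^{-\beta t}v_{\tau-t}(X_t)$ is a martingale;
\item[(c)] $\E\int_0^\infty e^{-\beta t}(|\se_{\tau-t}|+\cA_{\tau-t})(X_t)dt$ is finite and locally bounded in $\tau$.
\end{enumerate}
\end{assumption}

The following assumption and definition are needed only for the second-order bounds.

\begin{assumption}\label{ass:lip}
There are $c_0>0$ and $\ell_b,\ell_\sigma\ge0$, not both zero, such that $\sigma\sigma^\top\succeq c_0I$ and
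\[
|b(y,u)-b(y,u')|\le\ell_b|u-u'|,\qquad|\sigma(y,u)-\sigma(y,u')|\le\ell_\sigma|u-u'|.
\]
\end{assumption}

\begin{definition}\label{def:reg}
A policy $\nu$ is $(L,\kappa)$-regular if its closed-loop coefficients $b_t(y)=\bar b(y,\nu_t(y,\cdot))$ and $\sigma_t(y)=\bar\sigma(y,\nu_t(y,\cdot))$ satisfy
\begin{equation}\label{eq:reg}
|b_t(y)-b_t(z)|\le L|y-z|,\quad
|\sigma_t(y)-\sigma_t(z)|^2\le L|y-z|^2,\quad
c_0I\preceq\sigma_t^2\preceq\kappa c_0I .
\end{equation}
\end{definition}

\subsection{Transport of the policy law}
We use four known facts.
\begin{enumerate}
\item[(T1)] Let $p_t,q_t$ be weakly continuous curves of densities with finite second moments. Suppose that they solve continuity equations with velocities $\mathbf u_t,\mathbf w_t$ that are square integrable against $p_tdt$ and $q_tdt$ on compact time intervals. Then $\cW^2(p_t,q_t)$ is locally absolutely continuous and, for a.e.\ $t$,
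\[
\tfrac12\tfrac d{dt}\cW^2(p_t,q_t)\le\E\big[(X-Y)\cdot(\mathbf u_t(X)-\mathbf w_t(Y))\big],
\]
where $(X,Y)$ is the optimal coupling \citep[Theorem~8.4.7, Remark~8.4.8, Lemma~4.3.4]{ags}.
\item[(T2)] Let $\Gamma\propto e^{\bH/\lambda}$ with $\nabla^2\bH\preceq-\mu I$. Let $\pi,\nu$ have finite relative entropy with respect to $\Gamma$, let $\Fisher(\pi\|\Gamma)<\infty$, and put $\bV=-\lambda\nabla\ln(\pi/\Gamma)$. For the optimal coupling $(u,u')$ of $\pi$ and $\nu$,
\[
\E[(u-u')\cdot\bV(u)]\le\lambda\KL(\nu\|\Gamma)-\lambda\KL(\pi\|\Gamma)-\tfrac\mu2\cW^2(\pi,\nu)
\]
\citep[Section~10.1.1 and Theorem~10.4.9]{ags}.
\item[(T3)] Say that $\Gamma$ satisfies $\mathrm{LS}(\mu)$ if $\KL(\cdot\|\Gamma)\le\frac\lambda{2\mu}\Fisher(\cdot\|\Gamma)$. This holds under the concavity in (T2) \citep{be}, and it implies $\frac\mu2\cW^2(\cdot,\Gamma)\le\lambda\KL(\cdot\|\Gamma)$ \citep{ov}.
\item[(T4)] The optimal map between two smooth positive densities on $\R^d$ with finite second moments is a smooth diffeomorphism and the gradient of a convex function \citep{cf}.
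\end{enumerate}

Along a path, define the following functions of the state:
\[
K_\tau=\lambda\KL(\pi_\tau\|\Gamma[v_\tau]),\qquad
K^*_\tau=\lambda\KL(\pi^*\|\Gamma[v_\tau]),\qquad
\cW_\tau=\cW(\pi_\tau,\pi^*).
\]
If the Gibbs laws satisfy $\mathrm{LS}(\mu)$, then (T3) gives
\begin{equation}\label{eq:LS}
K_\tau\le\frac{\cA_\tau}{2\mu},\qquad
\cW_\tau\le\sqrt{2/\mu}\,\big(\sqrt{K_\tau}+\sqrt{K^*_\tau}\big).
\end{equation}

\begin{lemma}\label{lem:evi}
If $\nabla^2_{uu}\bH_{v_\tau}\preceq-\mu I$ along a path, then at each state and for a.e.\ $\tau\in\R$,
\[
K_\tau-K^*_\tau\le-\tfrac12\partial_\tau\cW_\tau^2-\tfrac\mu2\cW_\tau^2+\sqrt{\sa_\tau}\,\cW_\tau .
\]
\end{lemma}
\begin{proof}
Apply (T1) to $\pi_\tau$ and the constant curve $\pi^*$. Write $\bU_\tau=\bV_\tau+(\bU_\tau-\bV_\tau)$. Use (T2) for the first term and the Cauchy--Schwarz inequality for the second.
\end{proof}

\begin{lemma}\label{lem:coef}
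Under Assumption~\ref{ass:lip},
\[
|\bar b(y,\nu)-\bar b(y,\nu')|\le\ell_b\cW(\nu,\nu'),\qquad
|\bar\sigma(y,\nu)-\bar\sigma(y,\nu')|\le\sqrt2\,\ell_\sigma\cW(\nu,\nu').
\]
\end{lemma}
\begin{proof}
Let $(u,u')$ be an optimal coupling. The first bound is immediate. Consider the operators $Az=\sigma(y,u)^\top z$ and $Bz=\sigma(y,u')^\top z$ from $\R^d$ to square-integrable random vectors. Their moduli $(A^*A)^{1/2}$ and $(B^*B)^{1/2}$ are $\bar\sigma(y,\nu)$ and $\bar\sigma(y,\nu')$, and $\|A-B\|_{\rm HS}\le\ell_\sigma\cW(\nu,\nu')$. The modulus is $\sqrt2$-Lipschitz for the Hilbert--Schmidt norm \citep{ay}.
\end{proof}

The same proof, with the coupling $(T_\phi(y,\xi),T_\phi(z,\xi))$, gives a sufficient condition for Definition~\ref{def:reg}. An actor is regular if $b$ and $\sigma$ are Lipschitz in $(y,u)$, $\sigma$ is bounded and uniformly elliptic, and the sampler is Lipschitz in the state in mean square.

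\section{Stability of the state law under a change of policy}\label{sec:stability}
Until the end of the proof of Proposition~\ref{prop:stab}, we take $\beta=c_0=1$ and $L\ge1$. Let $b_t$ and the symmetric positive matrix $\sigma_t$ satisfy \eqref{eq:reg}, with $t\mapsto b_t(0)$ locally square integrable, and put $a_t=\sigma_t^2$. We compare
\[
dY_t=b_t(Y_t)dt+\sigma_t(Y_t)dW_t,\qquad dX_t=\alpha_tdt+\varsigma_tdW_t,\qquad X_0=Y_0=x.
\]
Here $\alpha,\varsigma$ are progressively measurable and square integrable on bounded time intervals, and $\varsigma\varsigma^\top\succeq I$. Let $p_t,q_t$ be the laws of $X_t,Y_t$, and set
\[
\delta^b_t=\E|\alpha_t-b_t(X_t)|^2,\qquad\delta^\sigma_t=\E|\varsigma_t-\sigma_t(X_t)|^2 .
\]

\subsection{Transport from a nearly Gaussian law}
Let $\gamma$ be the standard Gaussian law on $\R^d$, and let $\nabla^*\psi=y\cdot\psi-\operatorname{div}\psi$. The first lemma uses the obstacle decomposition of \citet{oss}. For its Gaussian form see \citet{gm}, who also describe a second-order estimate of Chen, Chewi, Lu and Zhang. We include a proof of the variant we need.

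\begin{lemma}\label{lem:weak}
Let $\psi$ be a compactly supported Lipschitz vector field with $\nabla\psi=F+F'$, where $F,F'\in L^2(\gamma)$. For each $\ell>0$ there is a set $O$ such that
\[
\gamma(O)\le\|F'\|_{L^1(\gamma)}/\ell,\qquad
\|\one_{O^c}\nabla^*\psi\|_{L^2(\gamma)}\le\|\psi\|_{L^2(\gamma)}+\sqrt2\,\big(\|F\|_{L^2(\gamma)}+\ell\big).
\]
\end{lemma}
\begin{proof}
Put $\partial_j^*=y_j-\partial_j$ and $\mathsf N=\sum_j\partial_j^*\partial_j$, and define $\mathsf TF=\sum_{i,j}\partial_i^*\partial_j^*(1+\mathsf N)^{-1}F_{ij}$. On the $k$th Hermite chaos $\mathsf N=k$, and $\nabla^*$ maps that chaos into the next with norm at most $\sqrt{k+1}$. Therefore
\[
\|\mathsf T\|_{L^2\to L^2}\le\sup_{k\ge0}\frac{\sqrt{(k+1)(k+2)}}{k+1}=\sqrt2,\qquad
\nabla^*\psi=y\cdot\!\int\psi\,d\gamma+\mathsf T\nabla\psi .
\]
Let the matrix field $U$ minimize the coercive convex functional
\[
\int\Big(\tfrac12|\nabla U|^2+\tfrac12|U|^2+\ell|U|-F':U\Big)d\gamma
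\]
over $W^{1,2}(\gamma)$, and let $O=\{U\ne0\}$. The optimality condition is $(1+\mathsf N)U=F'-Z$, where $|Z|\le\ell$ and $Z=\ell U/|U|$ on $O$. Test this equation with $U/\sqrt{|U|^2+\epsilon}$. The left side is nonnegative, because $U\mapsto\sqrt{|U|^2+\epsilon}$ is convex. Letting $\epsilon\downarrow0$ gives $\ell\gamma(O)\le\|F'\|_{L^1(\gamma)}$.

Since $U\in W^{2,2}_{\rm loc}$, its first and second derivatives vanish a.e.\ on $O^c$. Thus $\mathsf T(F'-Z)=\sum\partial_i^*\partial_j^*U_{ij}=0$ a.e.\ on $O^c$. On this set $\nabla^*\psi=y\cdot\int\psi\,d\gamma+\mathsf T(F+Z)$, and the second bound follows.
\end{proof}

\begin{lemma}\label{lem:static}
Let $p,q$ be smooth positive densities with finite second moments. Let $S$ be the optimal map from $q$ to $p$, and put $M=\nabla S$ and $D=\tr(M+M^{-1}-2I)$. Let $g=\cN(\bar y,\Sigma)$ with $sI\preceq\Sigma\preceq\kappa sI$, and set
\[
\Delta^2=\frac{\cW^2(p,q)}s+\kappa\int D\,dq,\qquad\iota^2=\kappa s\,\Fisher(q\|g).
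\]
If these are finite, then $\Hel(p,q)\le\Delta+2\iota$ and $\TV(p,q)\le C\Delta(1+d^2\iota)$.
\end{lemma}
\begin{proof}
Change variables by $y\mapsto\Sigma^{-1/2}(y-\bar y)$, so that $g$ becomes $\gamma$, and write the map as $y+\eta(y)$. Then $\nabla\eta=\Sigma^{-1/2}(M-I)\Sigma^{1/2}$. Put $w=q/\gamma$ and $\zeta=\nabla\ln w$, and let $\E$ denote integration against $q$. We have $\E|\eta|^2+\kappa\E D\le\Delta^2$ and $\E|\zeta|^2\le\iota^2$.

If $m_i>0$ are the eigenvalues of $M$, then $D=\sum(m_i-1)^2/m_i$. Separating the eigenvalues $m_i\le2$ from the others gives $\nabla\eta=A+A'$ with
\begin{equation}\label{eq:split}
|A|^2\le2\kappa D,\qquad|A'|\le2\sqrt\kappa\,D,\qquad|\operatorname{div}\eta|\le\sqrt{2dD}+2D .
\end{equation}

\emph{Step 1: the Hellinger bound.}
For $\theta\in[0,1]$ let $\varphi_\theta=\frac12|y+\theta\eta|^2-\ln\det(I+\theta\nabla\eta)$. This function is convex in $\theta$, its derivative at zero is $\varphi_0'=\nabla^*\eta$, and
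\begin{equation}\label{eq:phi}
\varphi_1-\varphi_0-\varphi_0'=\tfrac12|\eta|^2+\sum_i(m_i-1-\ln m_i)\le\tfrac12|\eta|^2+D .
\end{equation}
Both $q\eta$ and its divergence are integrable, so $\E\nabla^*\eta=\E[\zeta\cdot\eta]$. The Gaussian logarithmic Sobolev inequality gives $\KL(q\|\gamma)\le\iota^2/2$. By change of variables,
\[
\KL(p\|\gamma)=\KL(q\|\gamma)+\E[\varphi_1-\varphi_0]\le\iota^2/2+\iota\Delta+\Delta^2\le(\Delta+\iota)^2 .
\]
The triangle inequality for $\Hel$ proves the first claim. For the second we may now assume $0<\Delta\le\min(1,\iota)$.

\emph{Step 2: reduction to the divergence.}
The map $y+\theta\eta(y)$ is injective, being conjugate to a strictly monotone map. Let $k_\theta=q(y+\theta\eta)\det(I+\theta\nabla\eta)$. Then
\[
k_0=q,\qquad\partial_\theta\ln k_\theta=\zeta(y+\theta\eta)\cdot\eta-\varphi'_\theta,\qquad
\int k_\theta|\zeta(y+\theta\eta)|^2dy\le\iota^2 .
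\]
By convexity, $|\varphi'_\theta|\le|\varphi_0'|+\varphi'_\theta-\varphi'_0$. The Cauchy--Schwarz inequality and \eqref{eq:phi} therefore give
\begin{equation}\label{eq:tvdiv}
\TV(p,q)=\int(q-k_1)_+dy\le\int_0^1\!\!\int_{\{k_\theta<q\}}|\partial_\theta k_\theta|\,dy\,d\theta
\le\iota\Delta+\Delta^2+\E|\nabla^*\eta| .
\end{equation}

\emph{Step 3: the divergence.}
Choose $R\ge1/\iota$ with $q(|y|>R)\le\iota$. Let $\chi_0(t)=\min(1,(2-t)_+)$ and $\chi=\chi_0(|\ln w|)\chi_0(|y|/R)$. On the support of $\chi$ we have $e^{-2}\le w\le e^2$ and $|\nabla\chi|\le|\zeta|+\iota$. Apply Lemma~\ref{lem:weak} with
\[
\psi=\chi\eta,\qquad F=\chi A,\qquad F'=\chi A'+\eta\otimes\nabla\chi,\qquad\ell=\Delta .
\]
By \eqref{eq:split}, $\|\psi\|_{L^2(\gamma)}+\|F\|_{L^2(\gamma)}\le C\Delta$ and $\|F'\|_{L^1(\gamma)}\le C(\Delta^2+\iota\Delta)\le C\iota\Delta$. Hence $\gamma(O)\le C\iota$. On $\cG=\{\chi=1\}\setminus O$ we have $\nabla^*\psi=\nabla^*\eta$ a.e., so $\E\one_\cG|\nabla^*\eta|\le C\Delta$.

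Since $q(|\ln w|>1)\le C\,\TV(q,\gamma)\le C\iota$, we also have $q(\cG^c)\le C\iota$. By (T3), we can couple $y\sim q$ with $G\sim\gamma$ so that $\E|y-G|^2\le\iota^2$. As $\E|G|^4\le3d^2$, this gives $(\E\one_{\cG^c}|y|^2)^{1/2}\le\iota+C\sqrt d\,q(\cG^c)^{1/4}$. The last bound in \eqref{eq:split} now yields
\[
\E\one_{\cG^c}|\nabla^*\eta|\le\Delta\big(\E\one_{\cG^c}|y|^2\big)^{1/2}+\Delta\sqrt{2d\,q(\cG^c)}+2\Delta^2
\le C\Delta\big(1+\iota+(d^2\iota)^{1/4}\big).
\]
Insert the two estimates in \eqref{eq:tvdiv}.
\end{proof}

\subsection{Short times}
Step~1 below differentiates the Wasserstein distance as in \citet{ajk}, and keeps the dissipation. Step~2 is a mollified form of the entropy calculation of \citet{brs}.

\begin{lemma}\label{lem:short}
Let $0<h\le h_0:=(d^6\kappa^4L)^{-1}$ and $Q=\frac1h\int_0^h(\delta^b_t+\kappa\delta^\sigma_t)dt$. Then
\[
\avg\TV(p_t,q_t)dt\le C\sqrt Q,\qquad\avg\Hel^2(p_t,q_t)dt\le C(Q+h/h_0).
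\]
\end{lemma}
\begin{proof}
Replace $\varsigma_t$ by $I$ on $\{|\varsigma_t|>j\}$ and keep $\alpha$. As $j\to\infty$, the resulting processes converge to $X$ in $L^2$, and their values of $Q$ converge. By lower semicontinuity we may thus assume that $\varsigma$ is bounded.

For $0<\epsilon\le h$ let $X^\epsilon=X_t+\sqrt\epsilon\,G'$ and $Y^\epsilon=Y_t+\sqrt\epsilon\,G$, where $G,G'$ are standard Gaussians independent of $W$. Their densities $p^\epsilon_t,q^\epsilon_t$ are smooth and positive. It\^o's formula for the Gaussian kernel shows that they solve continuity equations with the square-integrable velocities
\[
\mathbf u_t(z)=\E\Big[\alpha_t+\frac{\varsigma_t\varsigma_t^\top G'}{2\sqrt\epsilon}\,\Big|\,X^\epsilon=z\Big],\qquad
\mathbf w_t(z)=\E\Big[b_t(Y_t)+\frac{a_t(Y_t)G}{2\sqrt\epsilon}\,\Big|\,Y^\epsilon=z\Big].
\]

\emph{Step 1: dissipation.}
Fix $t$. Let $S,M,D$ be as in Lemma~\ref{lem:static} for $p^\epsilon_t,q^\epsilon_t$, and put $\omega_t=\cW(p_t^\epsilon,q_t^\epsilon)$. Glue the laws of $(X_t,\alpha_t,\varsigma_t,G')$ and $(Y_t,G)$ so that $X^\epsilon=S(Y^\epsilon)$. Then $\|X_t-Y_t\|_{L^2}\le\omega_t+2\sqrt{d\epsilon}$. By (T1) and Gaussian integration by parts in $G'$ and in $G$,
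\[
\frac d{dt}\omega_t^2\le2\E\big[(X^\epsilon-Y^\epsilon)\cdot(\alpha_t-b_t(Y_t))\big]
+\E\big[\varsigma_t\varsigma_t^\top:(I-M^{-1})+a_t(Y_t):(I-M)\big],
\]
where $M=M(Y^\epsilon)$. To justify each integration by parts, insert a cutoff in the Gaussian variable and use monotone convergence. This is possible because $X^\epsilon,Y^\epsilon\in L^2$, the diffusion matrices are bounded and positive, and $M\succ0$.

For $y,z\ge1$ and $m>0$, the arithmetic--geometric mean inequality gives
\[
y^2(1-m^{-1})+z^2(1-m)+\tfrac12(m+m^{-1}-2)\le\Big(\sqrt{y^2-\tfrac12}-\sqrt{z^2-\tfrac12}\Big)^2\le2(y-z)^2 .
\]
Apply this to $y=|\varsigma_t^\top e_i|$ and $z=|\sigma_t(Y_t)e_i|$, where $(e_i)$ is an orthonormal eigenbasis of $M$, and sum over $i$. The second expectation above is then at most $-\frac12\E D+2\E|\varsigma_t-\sigma_t(Y_t)|^2$. By \eqref{eq:reg} and $Lh\le1$,
\[
\frac d{dt}\omega_t^2+\frac12\E D\le\frac Ch(\omega_t^2+d\epsilon)+h\delta^b_t+4\delta^\sigma_t .
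\]
Since $\omega_0=0$ and $\kappa h\le1$, Gronwall's lemma yields
\begin{equation}\label{eq:diss}
\kappa\Big(\sup_{t\le h}\omega_t^2+\int_0^h\E D\,dt\Big)\le ChQ+C\kappa d\epsilon .
\end{equation}

\emph{Step 2: the reference law is nearly Gaussian.}
Let $\bar y_t=x+\int_0^tb_s(\bar y_s)ds$ and $\Sigma_t=\epsilon I+\int_0^ta_s(\bar y_s)ds$. The density $g_t$ of $\cN(\bar y_t,\Sigma_t)$ moves with velocity $\mathbf w^g_t(z)=b_t(\bar y_t)+\frac12a_t(\bar y_t)\Sigma_t^{-1}(z-\bar y_t)$. Put $\zeta=\nabla\ln(q_t^\epsilon/g_t)$. Since $\nabla\ln q^\epsilon_t(z)=-\epsilon^{-1/2}\E[G\mid Y^\epsilon=z]$, we have
\[
\mathbf w_t(z)-\mathbf w^g_t(z)=-\tfrac12a_t(z)\zeta(z)+\E[R_t\mid Y^\epsilon=z],
\]
where
\[
R_t=b_t(Y_t)-b_t(\bar y_t)+\frac{(a_t(Y_t)-a_t(Y^\epsilon))G}{2\sqrt\epsilon}
+\tfrac12\big(a_t(Y^\epsilon)-a_t(\bar y_t)\big)\Sigma_t^{-1}(Y^\epsilon-\bar y_t).
\]
The function $a_t$ is $2\sqrt{\kappa L}$-Lipschitz, and $\Sigma_t\succeq(t+\epsilon)I$. The Burkholder--Davis--Gundy and Gronwall inequalities give $\|Y_t-\bar y_t\|_{L^4}^2\le C\kappa d\,t$ for $t\le h$. It follows that $\E|R_t|^2\le Cd^2\kappa^3L$.

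For fixed $\epsilon$, the function $\ln(q^\epsilon_t/g_t)$ has at most quadratic growth, while $q_t^\epsilon$, its flux and their spatial derivatives decay faster than any power. We may therefore differentiate the entropy and integrate by parts:
\[
\frac d{dt}\KL(q^\epsilon_t\|g_t)=\int\zeta\cdot(\mathbf w_t-\mathbf w_t^g)\,dq_t^\epsilon
\le-\frac14\Fisher(q^\epsilon_t\|g_t)+\E|R_t|^2 .
\]
As $q_0^\epsilon=g_0$, we obtain $\int_0^h\Fisher(q_t^\epsilon\|g_t)dt\le Cd^2\kappa^3Lh$.

\emph{Step 3: conclusion.}
Apply Lemma~\ref{lem:static} to $p_t^\epsilon,q_t^\epsilon,g_t$ with $s=t+\epsilon\in[h/2,2h]$. By \eqref{eq:diss} and Step~2,
\[
\avg\Delta_t^2dt\le CQ+C\kappa d\epsilon/h,\qquad\avg d^4\iota_t^2dt\le Ch/h_0 .
\]
Use the Cauchy--Schwarz inequality in $t$ for the total variation bound. Then let $\epsilon\downarrow0$, using lower semicontinuity and Fatou's lemma.
\end{proof}

\subsection{The discounted horizon}
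For $T<t$, let $p_{T,t}$ be the law at time $t$ of the process $\hat X$ that equals $X$ until $T$ and follows the equation of $Y$ afterwards. The next lemma uses the coupling by change of measure of \citet{wang}. A related interpolation between two diffusions appears in \citet{rw}.

\begin{lemma}\label{lem:long}
$\displaystyle\KL(p_{T,t}\|q_t)\le\int_0^T\Big[\delta^b_s+2\Big(4L+\frac1{t-s}\Big)\delta^\sigma_s\Big]ds$.
\end{lemma}
\begin{proof}
Put $k_s=4L+(t-s)^{-1}$. On $[0,t)$ solve, from $\tilde Y_0=x$,
\[
d\tilde Y_s=(b_s(\tilde Y_s)+\vartheta_s)ds+\sigma_s(\tilde Y_s)dW_s,\qquad
\vartheta_s=k_s(\hat X_s-\tilde Y_s)+(\alpha_s-b_s(X_s))\one_{s\le T}.
\]
By It\^o's formula, $z_s=\E|\hat X_s-\tilde Y_s|^2$ satisfies $z'\le(4L-2k)z+2\delta^\sigma\one_{s\le T}$. Since $k'+4Lk\le k^2$, we get $(kz)'+k^2z\le2k\delta^\sigma\one_{s\le T}$. Hence $z_s\to0$ as $s\uparrow t$, and $\int_0^tk^2z\,ds\le2\int_0^Tk\delta^\sigma ds$.

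Girsanov's theorem and $\sigma_s\succeq I$ bound the relative entropy of the law of $\tilde Y_s$ with respect to $q_s$ by
\[
\frac12\E\int_0^t|\vartheta|^2\le\int_0^tk^2z+\int_0^T\delta^b .
\]
Let $s\uparrow t$ and use lower semicontinuity.
\end{proof}

\begin{proposition}\label{prop:stab}
Let $\bar\delta^b=\int_0^\infty e^{-t}\delta^b_tdt$, $\bar\delta^\sigma=\int_0^\infty e^{-t}\delta^\sigma_tdt$ and $\Lambda=\kappa+L+\ln d$. For every $N\ge0$,
\begin{align*}
\int_0^\infty e^{-t}\TV(p_t,q_t)dt&\le C\big(\bar\delta^b+\Lambda\bar\delta^\sigma\big)^{1/2},\\
\int_0^\infty e^{-t}\Hel^2(p_t,q_t)dt&\le C\big(\bar\delta^b+(\Lambda+N)\bar\delta^\sigma\big)+e^{-N}.
\end{align*}
\end{proposition}
\begin{proof}
Let $h\le h_0$ and $Q_T=\frac1h\int_T^{T+h}(\delta^b+\kappa\delta^\sigma)$, so that $\int_0^\infty e^{-T}Q_TdT\le e\,(\bar\delta^b+\kappa\bar\delta^\sigma)$. Apply Lemma~\ref{lem:short} conditionally on the Brownian path up to $T$. Joint convexity and Jensen's inequality give
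\begin{equation}\label{eq:local}
\begin{aligned}
\avg\TV(p_{T+s},p_{T,T+s})ds&\le C\sqrt{Q_T},\\
\avg\Hel^2(p_{T+s},p_{T,T+s})ds&\le C(Q_T+h/h_0).
\end{aligned}
\end{equation}
For $s\in[h/2,h]$ we have $\int_s^\infty e^{-t}t^{-1}dt\le1+\ln(2/h)$. Lemma~\ref{lem:long} and Fubini's theorem therefore give
\begin{equation}\label{eq:far}
\int_h^\infty e^{-t}\KL(p_{t-s,t}\|q_t)dt\le\bar\delta^b+2\big(4L+1+\ln(2/h)\big)\bar\delta^\sigma .
\end{equation}
For $t\ge h$, insert $p_{t-s,t}$ between $p_t$ and $q_t$ by the triangle inequality. Average over $s\in[h/2,h]$ and integrate against $e^{-t}dt$. Use \eqref{eq:local} with $T=t-s$ for the first term and \eqref{eq:far} for the second. With $\bar\delta=\bar\delta^b+(\kappa+L+\ln(1/h))\bar\delta^\sigma$, the result is
\[
\int_h^\infty e^{-t}\TV(p_t,q_t)dt\le C\sqrt{\bar\delta},\qquad
\int_h^\infty e^{-t}\Hel^2(p_t,q_t)dt\le C(\bar\delta+h/h_0).
\]
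On $[0,h]$, Lemma~\ref{lem:short} with $2^{-j}h$ in place of $h$ gives $\int_0^h\TV\,dt\le C\sum_{j\ge0}(2^{-j}h\bar\delta)^{1/2}\le C\sqrt{\bar\delta}$. Also $\int_0^h\Hel^2dt\le2h$. Finally, $\ln(1/h_0)\le C\Lambda$. Take $h=h_0$ for the first claim, and $h=c\,h_0e^{-N}$ with $c$ small for the second.
\end{proof}

We return to general $\beta,c_0,L$. With a sufficiently large absolute constant $C_*$, define
\begin{equation}\label{eq:Theta}
\Theta_N^2=\frac{C_*}{c_0}\Big[\frac{\ell_b^2}\beta+\Big(\kappa+\frac L\beta+\ln d+N\Big)\ell_\sigma^2\Big],\qquad\Theta=\Theta_0 .
\end{equation}

\begin{corollary}\label{cor:stab}
Let Assumption~\ref{ass:lip} hold. Let $\nu,\nu'$ be admissible policies with state laws $p_t,q_t$, and suppose that $\nu'$ is $(L,\kappa)$-regular. Put
\[
\Phi=\int_0^\infty\beta e^{-\beta t}\int\cW^2\big(\nu_t(y,\cdot),\nu'_t(y,\cdot)\big)\,p_t(dy)\,dt .
\]
Then
\[
\int_0^\infty\beta e^{-\beta t}\TV(p_t,q_t)dt\le\Theta\sqrt\Phi,\qquad
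\int_0^\infty\beta e^{-\beta t}\Hel^2(p_t,q_t)dt\le\Theta_N^2\Phi+e^{-N}.
\]
\end{corollary}
\begin{proof}
Rescale both processes by $X_t\mapsto\sqrt{\beta/c_0}\,X_{t/\beta}$. Proposition~\ref{prop:stab} then applies with $\max(1,L/\beta)$ in place of $L$. By Lemma~\ref{lem:coef}, $\bar\delta^b\le\ell_b^2\Phi/(\beta c_0)$ and $\bar\delta^\sigma\le2\ell_\sigma^2\Phi/c_0$.
\end{proof}

\section{Error analysis of the amortized iteration}\label{sec:main}
For a family $g_\tau$ of functions of the state, write
\[
\langle g\rangle_\tau=\E\int_0^\infty\beta e^{-\beta t}g_{\tau-t}(X^*_t)dt,\qquad\Phi(\tau)=\langle\cW^2\rangle_\tau .
\]

\begin{lemma}\label{lem:gap}
Let Assumption~\ref{ass:ver} hold, and let the Gibbs laws along the path satisfy $\mathrm{LS}(\mu)$. Then $\langle K\rangle_\tau$, $\langle K^*\rangle_\tau$ and $\Phi(\tau)$ are locally bounded, and
\begin{equation}\label{eq:gap}
\beta\big(V(x)-J(x,\pi^\tau)\big)=\langle K-K^*\rangle_\tau
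+\int_0^\infty\beta e^{-\beta t}\big[\E\se_{\tau-t}(X^*_t)-\E\se_{\tau-t}(X^\tau_t)\big]dt .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:gibbs}, $r_\nu+(\cL^\nu-\beta-\partial_s)v_s=\se_s+K_s-\lambda\KL(\nu\|\Gamma[v_s])$. Apply It\^o's formula to $e^{-\beta t}v_{\tau-t}(X_t)$ for each of the two processes, and let the horizon tend to infinity. The terms in $\se$ and $K$ converge by Assumption~\ref{ass:ver}(c) and \eqref{eq:LS}, and the term in $K^*$ converges monotonically. We obtain
\begin{align*}
\beta\big(V(x)-v_\tau(x)\big)&=\langle\se+K-K^*\rangle_\tau,\\
\beta\big(J(x,\pi^\tau)-v_\tau(x)\big)&=\E\int_0^\infty\beta e^{-\beta t}\se_{\tau-t}(X_t^\tau)dt .
\end{align*}
The first identity bounds $\langle K^*\rangle_\tau$ locally, and then \eqref{eq:LS} bounds $\Phi$. Subtracting gives \eqref{eq:gap}.
\end{proof}

\subsection{Convergence up to the projection defects}
For $r\ge0$ let $Z_r(T)=\int_0^Te^{r\tau}d\tau$ and
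\[
B_r=\E\int_0^\infty e^{-\beta t}\Big[\tfrac12\cW_0^2+Z_r(t)\big(\sqrt{\cA_0}\,\cW_0+\osc\cE_0\big)\Big](X_t^*)\,dt .
\]
This constant depends on the path only through its initial pair. It is finite for all $r<\beta$ if, for example, $\cE_0$ is bounded and $\E(\cW_0^2+\cA_0)(X_t^*)$ grows at most polynomially in $t$.

\begin{theorem}\label{thm:flow}
Consider an actor--critic path that satisfies Assumption~\ref{ass:ver}. Suppose that for all $\tau\ge0$,
\[
\nabla^2_{uu}\bH_{v_\tau}\preceq-\mu I,\qquad\|\sa_\tau\|_\infty\le\varepsilon_a^2,\qquad\osc\se_\tau\le\varepsilon_c .
\]
For $0\le r<\mu$ and $T>0$ put
\[
\mathrm{Err}_r(T)=\frac1{Z_r(T)}\bigg[\int_0^Te^{r\tau}\big(V(x)-J(x,\pi^\tau)\big)d\tau+\frac{e^{rT}}{2\beta}\Phi(T)\bigg].
\]
\begin{enumerate}
\item[(i)] With no further assumption,
\[
\mathrm{Err}_r(T)\le\frac{\varepsilon_a^2}{2\beta(\mu-r)}+\frac{\varepsilon_c}\beta+\frac{B_r}{Z_r(T)} .
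\]
\item[(ii)] If Assumption~\ref{ass:lip} holds and every actor $\pi_\tau$ is $(L,\kappa)$-regular, then
\[
\boxed{\ \mathrm{Err}_r(T)\le\frac{(\varepsilon_a+\Theta\varepsilon_c)^2}{2\beta(\mu-r)}+\frac{B_r}{Z_r(T)}\ }
\]
with $\Theta$ given by \eqref{eq:Theta}.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $B_r<\infty$. For fixed $t$, evaluate Lemma~\ref{lem:evi} at the iteration time $\tau-t$ and the state $X_t^*$. Multiply by $e^{r\tau}$ and integrate by parts over $\tau\in[0,T]$. This is legitimate because $X_t^*$ does not depend on $\tau$. Take expectations and integrate against $\beta e^{-\beta t}dt$. By Lemma~\ref{lem:gap}, Fubini's theorem applies, and
\begin{equation}\label{eq:evi-int}
\int_0^Te^{r\tau}\langle K-K^*\rangle_\tau d\tau+\frac{e^{rT}}2\Phi(T)
\le\frac{\Phi(0)}2+\int_0^Te^{r\tau}\Big[\langle\sqrt\sa\,\cW\rangle_\tau-\frac{\mu-r}2\Phi(\tau)\Big]d\tau .
\end{equation}

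Let $\mathsf d(\tau)=\int_0^\infty\beta e^{-\beta t}\TV(\mathrm{Law}\,X_t^*,\mathrm{Law}\,X_t^\tau)dt$. Split the $t$-integrals at $t=\tau$. The sum of $\langle\sqrt\sa\,\cW\rangle_\tau$ and the last term of \eqref{eq:gap} is then at most
\[
\varepsilon_a\sqrt{\Phi(\tau)}+\varepsilon_c\mathsf d(\tau)+\mathsf h(\tau),\qquad
\mathsf h(\tau)=\E\int_\tau^\infty\beta e^{-\beta t}\big(\sqrt{\cA_0}\,\cW_0+\osc\cE_0\big)(X_t^*)dt .
\]
By Fubini's theorem, $\frac12\Phi(0)+\int_0^\infty e^{r\tau}\mathsf h(\tau)d\tau=\beta B_r$. Combining \eqref{eq:gap} and \eqref{eq:evi-int} gives
\[
\beta Z_r(T)\,\mathrm{Err}_r(T)\le\beta B_r+\int_0^Te^{r\tau}\Big[\varepsilon_a\sqrt\Phi+\varepsilon_c\mathsf d-\frac{\mu-r}2\Phi\Big](\tau)\,d\tau .
\]
For (i), use $\mathsf d\le1$. For (ii), the policy $\pi^\tau$ is $(L,\kappa)$-regular, so Corollary~\ref{cor:stab} with $\nu=\pi^*$ and $\nu'=\pi^\tau$ gives $\mathsf d\le\Theta\sqrt\Phi$. In both cases, maximize the bracket over $\sqrt\Phi\ge0$.
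\end{proof}

Consider a path at rest with bounded residuals. Then $B_0<\infty$ by Lemma~\ref{lem:gap} and the Cauchy--Schwarz inequality. Part (i) with $r=0$ and $T\to\infty$ gives
\[
V(x)-J(x,\pi)\le\frac{\osc\cE}\beta+\frac{\|\cA\|_\infty}{2\beta\mu},
\]
which implies \eqref{eq:FW}. On a moving path, the residuals need not be small or bounded.

The first term of $\mathrm{Err}_r(T)$ is the expected loss of $\pi^\tau$ when $\tau\in[0,T]$ is drawn with density proportional to $e^{r\tau}$. For $r>0$, the second term controls the distance from the last policy $\pi^T$ to $\pi^*$, since $e^{rT}/Z_r(T)\ge r$. The theorem takes the existence of the path as given, and it makes no claim that the parameters converge.

\subsection{Residual bounds for a fixed actor and critic}
For a fixed pair, concavity can be weakened to the logarithmic Sobolev inequality. Let $\rho$ and $\rho^*$ be the discounted occupation laws $\int_0^\infty\beta e^{-\beta t}\mathrm{Law}(X_t)dt$ of $\pi$ and $\pi^*$, started from $x$. The first is the law obtained by simulating the actor up to an exponential time, as in the algorithm of \citet{fw26}.

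\begin{theorem}\label{thm:static}
Let Assumption~\ref{ass:lip} hold. Let the pair $(v,\pi)$, viewed as a path at rest, satisfy Assumption~\ref{ass:ver}. Suppose that its residuals are bounded and that $\Gamma[v](y,\cdot)$ satisfies $\mathrm{LS}(\mu)$ for every $y$.
\begin{enumerate}
\item[(i)] If $\pi$ is $(L,\kappa)$-regular, then
\begin{equation}\label{eq:quad}
V(x)-J(x,\pi)\le\frac{\big(\|\cA\|_\infty^{1/2}+\Theta\osc\cE\big)^2}{2\beta\mu}.
\end{equation}
\item[(ii)] If $\pi$ is $(L,\kappa)$-regular and $N\ge0$ satisfies $\osc\cE+\frac2\mu\|\cA\|_\infty\le\mu/(8\Theta_N^2)$, then
\[
V(x)-J(x,\pi)\le\frac2{\beta\mu}\int\cA\,d\rho+\frac{8\Theta_N^2}{\beta\mu}\mathrm{Var}_\rho(\cE)+\frac{\mu\,e^{-N}}{4\beta\Theta_N^2}.
\]
\item[(iii)] Suppose instead that $V\in C^2$ solves $\beta V=\lambda\ln\int e^{\bH_V/\lambda}du$, and that $\pi^*=\Gamma[V]$ is $(L,\kappa)$-regular and satisfies $\mathrm{LS}(\mu)$. Suppose also that $V$ satisfies Assumption~\ref{ass:ver}(a),(b) along the state process of $\pi$. Then \eqref{eq:quad} holds with $2\Theta$ in place of $\Theta$, with no regularity of $\pi$ in the state.
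\end{enumerate}
\end{theorem}
\begin{proof}
Put $k=\int K\,d\rho^*$, $k^*=\int K^*d\rho^*$ and $\mathsf g=\beta(V(x)-J(x,\pi))$. By \eqref{eq:gap} and \eqref{eq:LS},
\begin{equation}\label{eq:rest}
\mathsf g=k-k^*+\int\cE\,d(\rho^*-\rho),\qquad
k\le\frac{\|\cA\|_\infty}{2\mu},\qquad
\sqrt\Phi\le\sqrt{2/\mu}\,(\sqrt k+\sqrt{k^*}).
\end{equation}
Let $z=\Theta\osc\cE/\sqrt{2\mu}$.

(i) Corollary~\ref{cor:stab} and convexity give $\TV(\rho^*,\rho)\le\Theta\sqrt\Phi$. Hence
\[
\mathsf g\le k-k^*+2z(\sqrt k+\sqrt{k^*})\le(\sqrt k+z)^2 .
\]

(ii) Write $H=\Hel(\rho^*,\rho)$. For densities with respect to $\rho+\rho^*$ we have
\[
\rho^*-\rho=2\sqrt\rho\,(\sqrt{\rho^*}-\sqrt\rho)+(\sqrt{\rho^*}-\sqrt\rho)^2,\qquad
\rho^*\le2\rho+2(\sqrt{\rho^*}-\sqrt\rho)^2 .
\]
Integrate $\cE-\int\cE d\rho$ against the first relation and $2K\le\cA/\mu$ against the second:
\[
\int\cE\,d(\rho^*-\rho)\le2H\sqrt{\mathrm{Var}_\rho(\cE)}+H^2\osc\cE,\qquad
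2k\le\frac2\mu\int\cA\,d\rho+\frac2\mu\|\cA\|_\infty H^2 .
\]
By \eqref{eq:rest} and Corollary~\ref{cor:stab}, $k+k^*\ge\frac\mu4\Phi\ge\frac\mu{4\Theta_N^2}(H^2-e^{-N})$. Write $k-k^*=2k-(k+k^*)$ and use the hypothesis on $N$ to get
\[
\mathsf g\le\frac2\mu\int\cA\,d\rho+2H\sqrt{\mathrm{Var}_\rho(\cE)}-\frac{\mu H^2}{8\Theta_N^2}+\frac{\mu e^{-N}}{4\Theta_N^2}.
\]
Maximize over $H$.

(iii) The residuals of the pair $(V,\pi^*)$ vanish. It\^o's formula, \eqref{eq:gibbs} and (T3) thus give
\[
\mathsf g=\lambda\int\KL(\pi\|\pi^*)d\rho\ge\frac\mu2\int\cW^2(\pi,\pi^*)d\rho .
\]
Corollary~\ref{cor:stab} with $\nu=\pi$ and $\nu'=\pi^*$ yields $\TV(\rho,\rho^*)\le\Theta\sqrt{2\mathsf g/\mu}$. By \eqref{eq:rest}, $\mathsf g\le k+2z\sqrt{\mathsf g}$, so $\sqrt{\mathsf g}\le\sqrt k+2z$.
\end{proof}

To interpret (ii), fix $\beta,\mu$ and the constants in \eqref{eq:Theta} other than $d$ and $N$. Suppose that $\int\cA\,d\rho+\mathrm{Var}_\rho(\cE)\le\epsilon\le\frac12$, and take $N=\ln(1/\epsilon)$. The loss is then $O(\epsilon\ln(d/\epsilon))$, provided that the uniform residuals are below a small multiple of $1/\ln(d/\epsilon)$. Away from the states the actor visits, only logarithmic accuracy is required.

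\section{Exact projections and sharpness}\label{sec:examples}
\subsection{The exact iteration}
\begin{corollary}\label{cor:exact}
Let a path satisfy Assumption~\ref{ass:ver} and $\nabla^2_{uu}\bH_{v_\tau}\preceq-\mu I$. Suppose that $\cE_0=0$, that both defects vanish for $\tau\ge0$, and that $\tau\mapsto v_\tau(x)$ is nondecreasing. Then, for $0<r<\mu$,
\[
0\le V(x)-v_T(x)\le\frac{rB_r}{e^{rT}-1}.
\]
\end{corollary}
\begin{proof}
The proof of Lemma~\ref{lem:gap} gives $J(x,\pi^\tau)=v_\tau(x)$. Apply Theorem~\ref{thm:flow}(i) and the monotonicity in $\tau$.
\end{proof}

For the pointwise Langevin iteration, the values increase by the policy improvement result of \citet[Lemma~5]{fw26}, under the regularity assumed there. Concavity in the control is then the only structural condition needed for exponential convergence. It holds for every critic when the drift is affine in $u$, the diffusion is uncontrolled and the reward is strongly concave in $u$. This includes the linear-quadratic class, where the projections are exact \citep[Proposition~7]{fw26}.

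\subsection{The actor term and the rate}
Take $n=1$, $b=0$, $\sigma=I$ and $f=-\mu u^2/2$. For a constant critic and the actor $\cN(m,\lambda/\mu)$, we have $\cA=\mu^2m^2$, $\osc\cE=0$ and $V-J=\mu m^2/(2\beta)$. Thus \eqref{eq:quad} is an equality. So is Theorem~\ref{thm:flow} for this path at rest, with $r=0$ and $T\to\infty$.

The exact iteration started from this actor has mean $me^{-\mu\tau}$. Its loss is
\[
\frac{\mu m^2}2\int_0^\infty e^{-\beta t-2\mu(\tau-t)_+}dt .
\]
No exponential rate above $\min(\beta,2\mu)$ is therefore possible, while Corollary~\ref{cor:exact} gives every rate below $\min(\beta,\mu)$.

\subsection{The critic term under pure diffusion control}
Let $n=\beta=\lambda=1$, $0<\epsilon\le1/d$, and
\[
b(y,u)=-y,\qquad\sigma(y,u)=\sqrt{2+\sin u}\;I_d,\qquad
f(y,u)=-\frac{u^2}2+\epsilon\tanh\frac{|y|^2-d}{\sqrt d}.
\]
Take the constant critic $v=\ln\int e^{-u^2/2}du$ and the actor $\pi=\Gamma[v]=\cN(0,1)$. Then $\cA=0$ and $\|\cE\|_\infty\le\epsilon$. The assumptions hold with $\mu=c_0=L=1$, $\kappa=2$, $\ell_b=0$ and $\ell_\sigma^2=d/4$. The right side of \eqref{eq:quad} is at most $Cd(1+\ln d)\epsilon^2$.

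\begin{proposition}\label{prop:sharp}
In this model there are $x\in\R^d$ and $m\in[0,1]$ such that
\[
V(x)-J(x,\pi)\ge J(x,\cN(m,1))-J(x,\pi)\ge c\,d\,\epsilon^2 .
\]
\end{proposition}
\begin{proof}
Let $0\le m\le d^{-1/2}$, and draw the initial state from $\gamma$. Under the policy $\cN(m,1)$, the state $X_t$ has law $\cN(0,(1+\theta_t)I)$, where $\theta_t=\frac12e^{-1/2}(1-e^{-2t})\sin m$. Let $G\sim\gamma$ and $Z=(|G|^2-d)/\sqrt d$. The average gain over $\pi$ is
\[
-\frac{m^2}2+\epsilon\int_0^\infty e^{-t}\,\E\Big[\tanh\Big(Z+\frac{\theta_t|G|^2}{\sqrt d}\Big)-\tanh Z\Big]dt .
\]
The bracket is nonnegative. On $\{0\le Z\le1\}$ it is at least $c\,\theta_t\sqrt d$, because $|G|^2\ge d$ there and $\theta_t\sqrt d\le1$. This event has positive probability for each $d$, and the probability has a positive limit by the central limit theorem. The gain is therefore at least $c_1\epsilon m\sqrt d-m^2/2$, for an absolute constant $c_1\in(0,1]$. Choose $m=c_1\epsilon\sqrt d\le d^{-1/2}$, and take an $x$ at which the gain is at least its average.
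\end{proof}

The exponent two in \eqref{eq:quad} and in Theorem~\ref{thm:flow}(ii) is thus optimal, and on this family the bounds are attained up to a factor $C(1+\ln d)$. At $\epsilon=1/d$ the loss is at least $c\,\epsilon$. Hence no bound of order $o(\|\cE\|_\infty)$ can hold with constants that depend only on $\beta,\lambda,\mu$ and the ellipticity bounds, and a second-order estimate must involve a further quantity such as $\ell_\sigma$. We do not know whether the term $\ln d$ in \eqref{eq:Theta} can be removed, or whether Theorem~\ref{thm:flow} holds under the logarithmic Sobolev inequality alone.

\end{document}
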